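# Monte-Carlo Tree Search without the Tree: the Price of Memory in Best Move Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-confidence algorithms for Monte-Carlo Tree Search save samples by remembering which parts of the game no longer matter. To do so they store statistics for every leaf. We ask how much of this memory is needed.

We give an algorithm that uses polylogarithmically many bits on every game tree and matches the gap-dependent sample complexity $H$ of Kaufmann and Koolen up to a factor $H^{o(1)}$. It extends to games with transpositions, where it needs essentially the memory of one pass of backward induction. With $n$ positions and gap $\Delta$, the factor is $\exp(O(\sqrt{\ln(1/\Delta)\ln\ln n}))$ up to logarithms.

We prove that this exponent is optimal up to a constant. It is unavoidable on game graphs that need no more registers than trees do, even with $\exp((\ln n)^{1-\eta})$ bits of memory. With less memory than one pass requires, the loss can be polynomial. Both lower bounds are unconditional and hold for arbitrary adaptive algorithms.

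## 1 Introduction

A game tree with exact payoffs can be solved depth-first in very little memory. Monte-Carlo Tree Search (MCTS) instead keeps the explored tree and uses it to direct each new play-out. Kaufmann and Koolen [13] quantified the gain. Their algorithm samples a leaf a number of times governed by the largest gap along the line of play leading to it. Leaves behind a clearly bad move are therefore almost free.

To obtain this saving, the algorithm holds a confidence interval at every node. Without a table, the obvious method evaluates every leaf to the final precision, and the saving is lost. This paper determines how much of the saving survives in small memory.

### 1.1 A model for search in bounded memory

A *game graph* is a finite directed acyclic graph in which every node is reachable from a root $s_0$. Internal nodes are MAX or MIN nodes, and the root is a MAX node with at least two children. A node with several parents is a transposition.

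Each leaf $\ell\in\mathcal L$ produces independent Bernoulli samples with unknown mean $\mu_\ell$. The value $V_s$ is $\mu_s$ at a leaf, and the maximum or minimum of the children's values elsewhere. Write $v=V_{s_0}$. An algorithm draws $\tau$ samples and recommends a child of the root. For $\epsilon\in[0,1]$, it is $(\epsilon,\delta)$-correct if it recommends a child of value below $v-\epsilon$ with probability at most $\delta$.

Let $\Delta_*$ be the difference between the two largest values of the root's children, and assume $\Delta:=\Delta_*\vee\epsilon>0$. Define the gaps and the complexity by

$$\Delta_{s_0}=0,\qquad \Delta_s=|V_s-v|\ \vee\min_{p\text{ parent of }s}\Delta_p,\qquad H=\sum_{\ell\in\mathcal L}\frac1{(\Delta_\ell\vee\Delta)^2}.$$

In a tree, $\Delta_\ell$ is the largest deviation from $v$ on the path to $\ell$. The gap used in [13] is the largest difference between consecutive values on that path, which is at most $2\Delta_\ell$. So $H$ is at most four times their complexity term.

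We assume that internal nodes other than the root have two children. Splitting a node into a chain changes no leaf gap, because each new value on a path lies between two old ones.

Fix an ordering $s_1,\dots,s_n$ of the non-root nodes with children before parents. Let

$$F_t=\{s_i:\ i\le t,\ s_i\text{ has a parent }s_j\text{ with }j>t\},\qquad w=1\vee\max_t|F_t|.$$

The *width* $w$ is the number of registers used by one pass of backward induction. A tree has $n\le2|\mathcal L|$, and visiting larger subtrees first gives $w\le1+\log_2|\mathcal L|$ (see [19]).

The graph and its ordering are read-only input. An algorithm *uses $S$ bits* if its state between samples takes at most $2^S$ values. In the lower bounds it also has free access to the round number and to an unlimited random string, and its computation is unrestricted.

**Related work.** The tree model is due to Teraoka, Hatano and Takimoto [20], and Garivier, Kaufmann and Koolen [8] studied depth two. Bounds of order $H\ln(|\mathcal L|/\delta)$, up to iterated logarithms and the precise definition of the gaps, were proved in [13] and by Huang et al. [10]. The latter also allow transpositions. Recent work treats thresholding [15], fixed budgets [14] and oracles of two fidelities [6]. To our knowledge, every previous guarantee of this kind for general trees uses memory at least linear in $|\mathcal L|$.

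Memory is a long-standing practical concern in both minimax search [16] and MCTS [17]. At depth one it costs essentially nothing, since streaming algorithms identify the best arm while storing a constant number of arms [1, 11].

For one-player best-first search with exact values, Karp, Saks and Wigderson [12] obtained small memory at an overhead of $\exp(O(\sqrt{\ln n}))$. Borst et al. [5] later reduced that overhead to a polylogarithm. Memory–sample lower bounds are also known for learning from passively received examples [18]. Here the algorithm chooses its samples and may return to any leaf.

**Our contribution.** We introduce Sweep-MCTS, which uses $w\cdot\mathrm{polylog}(n/\Delta)$ bits at constant confidence. Up to logarithmic factors, it draws

$$H\cdot\exp\Big(O\big(\sqrt{\ln(1/\Delta)\ln\ln n}\big)\Big)$$

samples. In a variant, the extra factor does not multiply $\ln(1/\delta)$.

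We prove a matching lower bound on game graphs of width at most $\log_2n$ (Theorem 6). We also show that memory slightly below the width can force a polynomial loss (Theorem 7). The hard games have transpositions, and we leave open whether the factor can be improved on trees alone.

## 2 The Sweep-MCTS algorithm

Values are computed from the leaves up, and gaps from the root down. Rough gaps tell us how to sample for better values, and better values give better gaps. The algorithm alternates these two computations. It stores their intermediate results at only a few places and recomputes the rest.

### 2.1 Accurate values and accurate gaps

A recomputation uses fresh samples, so it will not reproduce the earlier result. We need notions of accuracy that do not require different estimates to be consistent with each other.

For $\gamma>0$, call $x$ a *$\gamma$-value* of a node $s$ if

$$|x-V_s|\le\gamma\vee\tfrac14\Delta_s .$$

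Call $g$ a *$\gamma$-estimate* of a number $D\ge0$ if

$$|g-D|\le2\gamma+\tfrac14D .$$

The following closure properties are proved in Appendix A.

**Proposition 1.**

1. The maximum of $\gamma$-values of the children of a MAX node is a $\gamma$-value of that node. The same holds for the minimum at a MIN node.
2. The minimum of $\gamma$-estimates of several numbers is a $\gamma$-estimate of their minimum.
3. Let $x$ and $\theta$ be $\gamma$-values of $s\ne s_0$ and of $s_0$. Let $m$ be a $\gamma$-estimate of the smallest gap of a parent of $s$. Then $|x-\theta|\vee m$ is a $\gamma$-estimate of $\Delta_s$.

### 2.2 Value sweeps and gap sweeps

Fix precisions $1=\gamma_0>\gamma_1>\cdots$ with $1/\gamma_k\in\mathbb N$ and $\gamma_k\le\gamma_{k-1}/2$. A sweep passes along $s_1,\dots,s_n$ in one direction. At each node it updates its state and hands one number to the next sweep. *Cut $t$* is the boundary between $s_t$ and $s_{t+1}$.

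**Sweep $2k-1$: values, left to right.** Its state at cut $t$ holds a number $x_s$ for each $s\in F_t$. It also holds the two largest numbers assigned so far to children of the root, and the identity of the leader.

At an internal node it takes the maximum or minimum of the children's numbers. At a leaf it receives a number $g$ from sweep $2k-2$, with $g=0$ if $k=1$, and sets

$$\alpha=\gamma_k\vee\frac{g-2\gamma_{k-1}}5 .\tag{1}$$

It then averages $\lceil2\lambda/\alpha^2\rceil$ fresh samples and rounds to the nearest multiple of $\gamma_k$. The parameter $\lambda$ is chosen in Section 3.1.

**Sweep $2k$: gaps, right to left.** Its state at cut $t$ holds a number $m_s$ for each $s\in F_t$. This is the smallest number that the sweep has assigned to a parent of $s$ beyond the cut.

At a node $s$ it receives $x_s$ from sweep $2k-1$ and outputs

$$g=|x_s-\theta_k|\vee m_s ,$$

with $m_s$ replaced by $0$ if $s$ is a child of the root. Here $\theta_k$ is a stored estimate of $v$. It then sets $m_c\leftarrow m_c\wedge g$ for each child $c$ of $s$, where an absent entry counts as $+\infty$.

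### 2.3 Recomputing in place of storing

Fix an integer $B\ge2$ and let $d=\lceil\log_Bn\rceil$. The procedure $\mathrm{Solve}(I,i)$ takes a segment $I$ of the ordering and the states with which sweeps $1,\dots,i$ enter $I$. It returns the state with which sweep $i$ leaves $I$.

> **Solve$(I,i)$**
>
> If $I$ is a single node, perform one step of each of the sweeps $1,\dots,i$, in this order.
>
> Otherwise, split $I$ into at most $B$ segments of length at most $\lceil|I|/B\rceil$. For $j=1,\dots,i$, go through these segments $I'$ in the direction of sweep $j$. Call Solve$(I',j)$ and store the result as the state with which sweep $j$ enters the next segment.
>
> Return the outgoing state of sweep $i$ and erase everything else stored by this call.

> **Sweep-MCTS**
>
> For stages $k=1,2,\dots$:
>
> 1. Call Solve on the whole ordering with $i=2k-1$ and empty incoming states.
> 2. Read the leader $\hat s$ and the two largest numbers $x_{(1)}\ge x_{(2)}$. Store $\theta_k=x_{(1)}$.
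> 3. If $x_{(1)}-x_{(2)}>2\gamma_k$ or $2\gamma_k\le\epsilon$, stop and recommend $\hat s$.

The recursion adapts the checkpointing schemes of reversible computation [3] and reverse-mode differentiation [9] to many alternating sweeps.

## 3 Analysis of Sweep-MCTS

### 3.1 Choosing the sample sizes

Let $N(d,i)$ be the largest number of sweep steps at one node during a call Solve$(I,i)$ with $|I|\le B^d$. Then $N(0,i)=i$ and $N(d,i)\le\sum_{j\le i}N(d-1,j)$. Hence

$$N(d,i)\le\binom{i+d}{d+1}.\tag{2}$$

Throughout stage $k$ we use $\lambda=\lambda_k:=\ln(2^{d+3k+1}n/\delta)$. Let $\mathcal E$ be the event that every leaf estimate is within its accuracy $\alpha$ of the true mean.

**Lemma 2.** We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, for every $k$, sweep $2k-1$ outputs only $\gamma_k$-values, and sweep $2k$ outputs only $\gamma_k$-estimates of gaps. Sweep-MCTS is $(\epsilon,\delta)$-correct.

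*Proof.* Rounding changes an estimate by at most $\alpha/2$. By Hoeffding's inequality, an estimate in stage $k$ therefore fails with conditional probability at most $2e^{-\lambda_k}$. By (2), the stage makes at most $n2^{2k+d}$ estimates. It fails with probability at most $\delta2^{-k}$.

On $\mathcal E$, argue by induction over the executed steps. Include in the hypothesis that every stored $m_s$ estimates the smallest gap of a parent of $s$ beyond its cut.

If $g$ is a $\gamma_{k-1}$-estimate of $\Delta_\ell$, then (1) gives $\alpha\le\gamma_k\vee\Delta_\ell/4$. The leaf therefore receives a $\gamma_k$-value. This covers $k=1$, since $0$ is a $\gamma_0$-estimate of every gap. Proposition 1 handles all other steps and shows that $|\theta_k-v|\le\gamma_k$.

A child $a$ of the root has $\Delta_a=v-V_a$. At the end of stage $k$, all such children have $x_a\le v+\gamma_k$, and an optimal child has $x_a\ge v-\gamma_k$. A leader who is ahead by more than $2\gamma_k$ is thus optimal. In every case,

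$$v-\gamma_k\le x_{\hat s}\le v-\Delta_{\hat s}+(\gamma_k\vee\tfrac14\Delta_{\hat s}),$$

which gives $\Delta_{\hat s}\le2\gamma_k$. ∎

### 3.2 Sample complexity and memory guarantees

Let $K=\min\{k:4\gamma_k<\Delta\}$ and $r=\max_{k\le K}\gamma_{k-1}/\gamma_k$.

**Theorem 3.** With probability at least $1-\delta$, Sweep-MCTS recommends an $\epsilon$-optimal move after

$$\tau\le4800\,r^2\binom{2K+d}{d+2}H\lambda_K$$

samples, and uses $O\big(BdK\,(w\ln(1/\gamma_K)+\ln n)+\ln\ln(3/\delta)\big)$ bits.

Neither tuning below requires knowledge of $\Delta$.

**Corollary 4.** With probability at least $1-\delta$:

(a) With $B=2$ and $\gamma_k=(d+3)^{-k^2}$, the algorithm uses $O(w\ln^3(n/\Delta)+\ln\ln(3/\delta))$ bits, and

$$\tau=O\Big(H\ln\frac n{\delta\Delta}\Big)\cdot(d+3)^6\exp\Big(6\sqrt{\ln(4/\Delta)\ln(d+3)}\Big).$$

(b) For a fixed integer $d_0\ge1$, take $B=\lceil n^{1/d_0}\rceil$ and $\gamma_k=2^{-k}$. The algorithm uses $O(wn^{1/d_0}\ln^2(n/\Delta)+\ln\ln(3/\delta))$ bits, and

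$$\tau=O\Big(H\,\ln^{d_0+2}(4/\Delta)\,\ln\frac n{\delta\Delta}\Big).$$

*Proof.* The binomial coefficient is at most $\min\{(d+3)^{2K},(2K)^{d+2}\}$, and $\lambda_K=O(\ln(n/(\delta\Delta)))$. In (a), $K\le1+\sqrt{\ln(4/\Delta)/\ln(d+3)}$ and $r\le(d+3)^{2K}$. In (b), $K\le1+\log_2(4/\Delta)$, $r=2$ and $d\le d_0$. ∎

The loss can also be separated from the confidence level. The proof is in Appendix B.

**Proposition 5.** A variant of Sweep-MCTS is $(\epsilon,\delta)$-correct and satisfies $\mathbb E[\tau]=O(M)$, where

$$M=H\ln\frac1\delta+H\,\ln^{O(1)}\Big(\frac{en}\Delta\Big)\exp\Big(O\big(\sqrt{\ln(4/\Delta)\ln\ln(4n)}\big)\Big).$$

For each $j\ge0$, with probability at least $1-4^{-j}$ it uses $O(w(j+\ln(nM))^3)$ bits.

### 3.3 Comparison with previous work

On a tree, $H\ge|\mathcal L|\vee\Delta^{-2}$. Corollary 4(a) therefore gives $H^{1+o(1)}\ln(e/\delta)$ samples with $O(\ln^4(|\mathcal L|/\Delta)+\ln\ln(3/\delta))$ bits, whatever the depth and shape of the tree. The algorithms of [10, 13, 20] avoid the factor $H^{o(1)}$ but store every leaf. Proposition 5 recovers their leading term in $\ln(1/\delta)$ up to an absolute constant.

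Depth-first search with uniform precision also uses little memory. Its bound is of order $|\mathcal L|/\Delta^2$, which can be of order $H^2$.

The quantity $H$ is the benchmark set by these earlier algorithms. It is not the instance-optimal complexity, which can be smaller [13].

### 3.4 Proof of Theorem 3

Work on $\mathcal E$. We first show that the algorithm stops by stage $K$. If $\Delta=\epsilon$, then $2\gamma_K\le\epsilon$. Otherwise, every suboptimal child has $\Delta_a>4\gamma_K$, so $x_a\le v-\frac34\Delta_a<v-3\gamma_K$. The optimal child then leads by more than $2\gamma_K$.

Consider an estimate of leaf $\ell$ in sweep $2k-1$, with $k\le K$.

- If $\Delta_\ell\ge8\gamma_{k-1}$, then $g-2\gamma_{k-1}\ge\frac34\Delta_\ell-4\gamma_{k-1}\ge\frac14\Delta_\ell$. Thus $\alpha\ge\Delta_\ell/20$.
- Otherwise, $\alpha\ge\gamma_{k-1}/r\ge(\Delta_\ell\vee\gamma_{k-1})/(8r)$.

Since $r\ge2$ and $\gamma_{k-1}\ge\Delta/4$, both cases give $\alpha\ge(\Delta_\ell\vee\Delta)/(40r)$. The estimate uses at most

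$$\frac{3\lambda_K}{\alpha^2}\le\frac{4800\,r^2\lambda_K}{(\Delta_\ell\vee\Delta)^2}$$

samples. By (2), each leaf is estimated at most $\sum_{i\le2K-1}\binom{i+d}{d+1}=\binom{2K+d}{d+2}$ times. Summing over the leaves bounds $\tau$.

Each of the $d$ recursion levels stores $O(BK)$ states. Each state takes $O(w\ln(1/\gamma_K)+\ln n)$ bits. The only other storage is for the numbers $\theta_k$ and for two sample counters of size at most $3\lambda_K/\gamma_K^2$. ∎

## 4 Lower bounds and discussion

Throughout this section $\epsilon=0$. Say that an algorithm *fails within $T$ samples* on an instance if the probability that it stops by time $T$ with the best move is at most $3/5$. For a $(0,1/10)$-correct algorithm, this implies $\mathbb E[\tau]\ge3T/10$.

**Theorem 6.** For every $\eta\in(0,1)$ there are a constant $c_\eta>0$ and a sequence of game graphs, with associated gaps $\Delta\to0$, such that:

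1. $w\le\log_2n$ and $\ln\ln n=\Theta(\ln\ln(1/\Delta))$;
2. every algorithm using at most $\exp((\ln n)^{1-\eta})$ bits fails, on some instance with $\Delta_*=\Delta$, within

$$H\cdot\exp\Big(c_\eta\sqrt{\ln(1/\Delta)\ln\ln n}\Big)\quad\text{samples}.$$

On these games the factor exceeds every power of $\ln(n/\Delta)$. Corollary 4(a) matches it with polylogarithmic memory, up to the constant in the exponent. Corollary 4(b) reduces it to a polylogarithm with $n^{1/d_0+o(1)}$ bits. The loss is therefore due to memory alone.

The dependence of the memory on the width is also necessary.

**Theorem 7.** Let $m$ be large and $m\le S\le2^m/32$. There is a game graph with $n=O(m^24^m)$ and $w=O(Sm)$ on which every algorithm using $S$ bits fails, on some instance, within $\Omega(H\,2^m/(Sm))$ samples.

Memory a logarithmic factor below the width can thus cost a factor of order $\sqrt n/(S\ln^2n)$.

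The proofs are in Appendices C–E. Both cut time into windows and take a union bound over the state at the start of a window, following Borodin and Cook [4]. Counting forced recomputations is in the spirit of pebbling arguments such as [7]. For decision problems with exact unit-cost queries, only much smaller overheads are known [2]. What helps here is that some leaves are expensive, so the choice of where to sample acts as an output.

In Theorem 6, cheap leaves determine which expensive leaves matter, through parities over nested blocks. One pass over the cheap leaves computes all the parities. By the time the parity of a large block is available, however, those of its sub-blocks have been forgotten. The algorithm must make many passes or sample many irrelevant leaves. Stacking this construction multiplies the losses.

**Future directions.** The parities in our construction require transpositions. In a tree, alpha-beta cutoffs make recomputation cheaper, and we do not know whether they allow polylogarithmic memory and polylogarithmic loss together. It would also be interesting to find the memory needed to approach the instance-wise lower bound of [13] at moderate confidence.

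## A Proof of Proposition 1

*Part 1.* Let $s$ be a MAX node and put $e=\gamma\vee\Delta_s/4$. Every child $c$ satisfies

$$\Delta_c\le\Delta_s\vee|V_c-v|\le\Delta_s+(V_s-V_c).$$

Hence $x_c\le V_c+e+(V_s-V_c)/4\le V_s+e$. A child with $V_c=V_s$ has $\Delta_c\le\Delta_s$, so $x_c\ge V_s-e$. MIN nodes are symmetric.

*Part 2.* Both $\frac34D-2\gamma$ and $\frac54D+2\gamma$ increase with $D$.

*Part 3.* The number $|x-\theta|$ is within $2\gamma+\Delta_s/4$ of $|V_s-v|$. The number $m$ is within the same amount of the smallest parent gap, since that gap is at most $\Delta_s$. Take the maximum. ∎

## B Proof of Proposition 5

**One attempt.** An attempt with risk $\delta'$ runs the stages of Corollary 4(a), with $1/20$ in place of $\delta$, until

$$G:=\epsilon\vee(x_{(1)}-x_{(2)})\ge20\gamma_k.$$

Let $\hat s$ be the leader. The attempt then calls Solve with $i=2k+1$. The first $2k$ sweeps run as in stage $k+1$, and the last is replaced by a checking sweep.

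At a leaf, the checking sweep uses

$$\alpha=\frac12\Big(\frac G{20}\vee\frac{g-2\gamma_k}5\Big),\qquad\lambda=\ln\frac{2n}{\delta'},$$

and rounds to a multiple of $\gamma_k/2$. It propagates the intervals $[x-\alpha,x+\alpha]$ endpoint by endpoint, as in [13]. The attempt outputs $\hat s$ if its lower endpoint is at least every other root move's upper endpoint minus $\epsilon$. Otherwise it outputs nothing.

The last sweep of a call to Solve visits each node exactly once. So all intervals are valid with probability at least $1-\delta'$, whatever the other sweeps do. A wrong output has probability at most $\delta'$.

**When an attempt succeeds.** Suppose all leaf estimates meet their accuracies, which has probability at least $1-1/20-\delta'$. Then $|x_{(1)}-v|\le\gamma_k$ and $|x_{(2)}-(v-\Delta_*)|\le\gamma_k\vee\Delta_*/4$. Hence

$$|G-\Delta|\le2\gamma_k+\Delta/4 .$$

The check starts no later than the first stage with $30\gamma_k\le\Delta$. When it starts, $\Delta/2\le G\le2\Delta$ and $\gamma_k\le\Delta/10$.

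By Proposition 1, all interval endpoints are $(\Delta/10)$-values. Also $\Delta_{\hat s}\le2\gamma_k\le\Delta/5$.

- If $\Delta=\Delta_*$, then $\hat s$ is optimal. Its lower endpoint is at least $v-\Delta/10$, and the other upper endpoints are at most $v-3\Delta/4$.
- If $\Delta=\epsilon$, the corresponding bounds are $v-3\epsilon/10$ and $v+\epsilon/10$.

In both cases the check passes.

As in Section 3.4, the checking sweep has $\alpha\ge(\Delta_\ell\vee\Delta)/80$. It costs $O(H\ln(n/\delta'))$. The count in Section 3.4 bounds the cost of all other sweeps by the second term of $M$.

**Restarts.** Run attempts $i=1,2,\dots$ with risks $\delta/(2i^2)$. Abort attempt $i$ after $2^i$ samples, or on reaching a stage with $\gamma_{k-1}<2^{-i}$. The total risk is at most $\delta$.

Once $2^i$ exceeds a suitable constant times $M$, each attempt gives an output with probability at least $3/4$. Thus $\mathbb E[\tau]=O(M)$. Attempt $i$ uses $O(w(i+\ln n)^3+\ln\ln(3/\delta))$ bits, which gives the memory bound. ∎

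## C Tools for the lower bounds

### C.1 Circuits as games

A *signal* is a pair of nodes with values $\frac12+x$ and $\frac12-x$, where $x\ne0$. It carries the bit $\mathbf 1\{x>0\}$ and has *strength* $|x|$. An input bit is a signal made of two leaves.

Negation swaps the two nodes. Conjunction takes the MIN of the first nodes and the MAX of the second nodes. We write $x\oplus y$ as $(x\wedge\neg y)\vee(\neg x\wedge y)$. The following facts are immediate.

- A signal computed from signals of strength at least $\xi$ has strength at least $\xi$.
- The strength of $x\oplus y$ is the smaller of the two strengths.
- Call $x\wedge y$ a *gate* with control $y$. If $y$ carries $0$, the gate is at least as strong as $y$. If $y$ carries $1$ and is at least as strong as $x$, the gate equals $x$.

In both constructions, the root's children are the two nodes of an output signal. If its strength is $\xi$, then $v=\frac12+\xi$ and $\Delta_*=2\xi$, and finding the best move means finding the output bit. Nodes not reachable from the root are deleted. Allowing the algorithm to sample deleted leaves can only help it.

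All input bits are independent and uniform. We bound the success probability averaged over these bits, so we may fix the algorithm's random string. An algorithm that has stopped is taken to keep sampling a fixed leaf.

**Lemma 8.** Let $E$ be an event determined by the instance and by what happens during a fixed interval of rounds. Let $\mathbb P_z$ be the law obtained by drawing a uniform instance and starting that interval in state $z$. Then $\mathbb P(E)\le\sum_z\mathbb P_z(E)$.

*Proof.* Given the instance and the state at the start of the interval, the probability of $E$ does not depend on the earlier past. Bound it by its sum over all states, and average over the instance. ∎

### C.2 Marked samples

Input bits are grouped into *words*. Consider a word with $\nu$ bits of strength $\xi$, and a number $p\le1$ with $24\nu\xi\le\sqrt p$. For the analysis only, *mark* each sample of this word independently with probability $p$. A word is marked whenever one of its samples is.

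**Lemma 9.** A run from a fixed state can be generated so that each word is *opaque* with probability at least $7/8$, independently of the other words and of all values, and the following holds.

Suppose an observer is told which words are opaque and the values of all other words. The observer watches the run and the marks, is told the value of a word when it is first marked, and may ask for any further bits at any time. Then, given what the observer has seen, the bits not yet disclosed are independent and uniform.

*Proof.* Give each bit a tape of Bernoulli$(\frac12\pm\xi)$ outcomes. A sample of either of its leaves reads the next entry, complemented for the second leaf. Let $G$ be the number of samples of the word before its first mark, drawn in advance. Then $\mathbb E G\le1/p$.

The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\xi^2$. By Pinsker's inequality, the two possible laws of the first $G$ entries of a tape share a common component of mass at least $1-3\xi\sqrt G$.

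Generate each such prefix as a mixture of the common component and a remainder. Call the word opaque if all $\nu$ prefixes use the common component. This fails with probability at most $3\nu\xi/\sqrt p\le1/8$.

Give the observer every $G$ and the prefixes of all opaque words. These are independent of the values. Every later sample is read from such a prefix or comes from a word whose value is disclosed. The claim follows by induction on the observations. ∎

**Lemma 10.** Suppose the output is the XOR of the first bits of $M\ge100$ *live* words. Suppose these are selected from a fixed collection by input bits outside that collection. If, with probability at least $0.95$, at most $M/4$ live words are marked by time $T$, then the algorithm fails within $T$ samples on some instance.

*Proof.* Let the observer ask for all bits outside the collection. By Hoeffding's inequality, at least $3M/4$ live words are opaque, except with probability $e^{-M/32}\le0.05$. With probability at least $0.9$, some live word is therefore undisclosed at time $T$. On that event the output is conditionally uniform. The success probability is at most $0.55$. ∎

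## D Proof of Theorem 6

### D.1 The construction

Fix an integer $A\ge7\vee5/\eta$. For a large integer $c$, put

$$q=2^c,\qquad h=cq^2,\qquad\rho=(1-1/q)^h,\qquad R=2^{q^A},\qquad b=R^2,\qquad\Gamma=q/32 .$$

Since $\frac14\le(1-1/q)^q\le\frac12$, we have $q^{-2q}\le\rho\le q^{-q}$.

**Cells and blocks.** Take $b$ complete $b$-ary trees of height $(q+1)h$. This forest is a scaffold for the game. It has $N=b^{(q+1)h+1}$ vertices at height zero. Label the children of each vertex by elements of $\mathbb F_2^c$, using each label $b/q$ times.

For $0\le k\le q$, the *cells of band $k$* are the vertices at height $kh$. For $1\le j\le h$, the *$j$-blocks of band $k$* are the vertices at height $kh+j$. Each $j$-block has $b^j$ cells below it.

A cell of band $0$ holds one word. A cell of band $k\ge1$ holds

$$u_k=\rho^{k-1}b^{kh}$$

words. This is an integer, and we use the same formula for $u_{q+1}$. A word consists of $h$ digits in $\mathbb F_2^c$. In band $k$, its bits have strength

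$$\xi_k=\frac{\rho^{k/2}}{24ch},$$

and its samples are marked with probability $\rho^k$. Lemma 9 applies.

**Live words.** All words of band $0$ are live. For $k\ge1$, define recursively:

- The *sources* of a cell of band $k$ are the live words of band $k-1$ below it.
- The *key* of a $j$-block is the XOR of the $j$-th digits of all sources of all its cells.
- A block *removes* those of its children whose label equals its key.
- A cell and its words are *live* if, for every $j$, its $j$-block does not remove the child containing it.

Exactly a fraction $\rho$ of the cells in each $h$-block is live. So each cell of band $k\ge1$ has $u_k$ sources. Band $k\ge1$ has $\rho^{k-1}N$ words, of which $\rho^kN$ are live. The output is the XOR of the first bits of the $bu_{q+1}$ live words of band $q$.

**The circuit.** Traverse the scaffold depth-first. A cell computes the XOR of its words. A block of band $k\ge1$ keeps $q+1$ running XORs: one for the sources below it, and one for each label, collecting the results of the children with that label.

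When the block is finished, it passes the sum for each label $a$ through gates with control "key $\ne a$", and XORs the results. Blocks of band $0$ XOR everything. An $h$-block thus produces the XOR of its live words, which is the source sum needed by the next band.

Each of the $O(qh)$ scaffold levels holds $O(qch)$ nodes at a time. For large $c$,

$$w=O(q^6c^3)\le\log_2b\le\log_2n,\qquad q^A\le\ln n\le q^{A+4}.$$

In particular, the permitted memory satisfies $S\le\exp(q^{A-1})\le\sqrt R$.

**The complexity.** The output has strength $\xi_q$. Hence $\Delta=2\xi_q$ and $\ln(1/\Delta)=\Theta(q^2c)$. This proves part 1 of the theorem.

Every leaf of band $k$ has $\Delta_\ell\vee\Delta\ge\xi_k/2$. If its word is not live, every path from the root to the leaf crosses a gate whose control carries $0$. That control is computed from lower bands, so it has strength at least $\xi_{k-1}$. Such a leaf has $\Delta_\ell\ge\xi_{k-1}/2$.

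Summing over the bands, every instance satisfies

$$H=O\big(q(ch)^3N\big)\le q^8N.\tag{3}$$

### D.2 The key lemma

Put $T_k=R\,\Gamma^kb^{(k+1)h}$ and $T=\frac R4T_q=\frac14N\Gamma^q$. A *window* of length $U$ is an interval of rounds $(iU,(i+1)U]$, with $i$ an integer, contained in $(0,T]$.

**Lemma 11.** With probability $1-o(1)$ as $c\to\infty$, for every $0\le k\le q$, at most $Ru_{k+1}$ distinct live words of band $k$ are marked in each window of length $T_k$.

The lemma implies the theorem. By time $T$, at most $bu_{q+1}/4$ live words of band $q$ are marked, so Lemma 10 applies. By (3),

$$\frac TH\ge\frac{(q/32)^q}{4q^8}=\exp(\Omega(qc)),$$

and $qc=\Theta\big(\sqrt{\ln(1/\Delta)\ln\ln n}\big)$.

For $k=0$ the lemma holds because $T_0=Ru_1$. For the induction step, fix $k\ge1$ and write $u=u_k$. From now on, cells and blocks are those of band $k$. A *$j$-window*, for $0\le j\le h$, is a window of length $b^jT_{k-1}$.

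We distinguish two kinds of *actions* on a cell.

- A *visit* occurs when one of its sources is marked for the first time in the current $0$-window. It has weight $\omega=2/q$.
- A *probe* occurs when one of its own words is marked. It has weight $\omega=1$.

Call a $0$-window *light* if it contains at most $Ru$ visits and at most $Ru/q$ probes. Its total weight is then at most $3Ru/q$.

The bound on visits is the statement of the lemma for band $k-1$. The number of probes is dominated by a binomial variable with mean

$$T_{k-1}\rho^k=Ru\,\Gamma^{k-1}\rho\le\frac{Ru}{2q}.$$

By Chernoff's bound it exceeds $Ru/q$ with probability at most $e^{-Ru/(6q)}$.

A $j$-block is *completed* in the first round of a $j$-window by which each of its cells has had at least half its sources marked within that window. It is *known* during the remaining rounds of that $j$-window.

### D.3 Keys that are not known cannot be exploited

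Let $e$ be an action on a cell $y$. Define

$$f_j(e)=\begin{cases}1&\text{if the $j$-block of $y$ is known at that time,}\\[4pt]\dfrac{\mathbf 1\{\text{that block does not remove the child containing }y\}}{1-1/q}&\text{otherwise.}\end{cases}$$

Let $\chi_j(e)$ indicate that $e$ is among the first $qu/2$ actions on $y$ in its $j$-window. Put

$$W_j(e)=\omega(e)\prod_{i=1}^jf_i(e)\chi_i(e).$$

Then $W_0=\omega$ and $0\le W_j\le1/\rho$.

**Lemma 12.** Let $I$ be a $j$-window with $j\ge1$. The probability that all its $0$-windows are light and

$$\sum_{e\in I}W_j(e)>\sum_{e\in I}W_{j-1}(e)+\frac{Rub^j}{qh}\tag{4}$$

is at most $2^S\big(Ne^{-u/32}+e^{-R\rho^2/(3q^2h^2)}\big)$.

*Proof.* The event depends only on the instance and on the run and marks during $I$. By Lemma 8, we may start from a fixed state at the cost of a factor $2^S$.

Apply Lemma 9. Let the observer ask at the start for all words outside band $k-1$, and for all digits in band $k-1$ except the $j$-th. The observer then knows the sources and the keys of all $i$-blocks with $i<j$. As the run proceeds, the observer can identify the actions and compute $\chi_jW_{j-1}$.

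Except with probability $Ne^{-u/32}$, every cell has at least $3u/4$ opaque sources. This is determined at the start, and we assume that it holds.

For a $j$-block $\beta$, sum over the actions on its cells that occur while it is not known, and define

$$m_\beta=\sum\chi_jW_{j-1},\qquad X_\beta=\sum\chi_jW_{j-1}\,(f_j-1).$$

Then $|X_\beta|\le m_\beta$ and $\sum_{e\in I}(W_j-W_{j-1})\le\sum_\beta X_\beta$.

The observer asks for all sources of $\beta$ just after it is completed. Blocks that are never completed are treated one by one at the end of $I$.

Just before the request, some cell of $\beta$ has at most $\lceil u/2\rceil$ marked sources. It therefore has an opaque source whose $j$-th digit is undisclosed. So the key of $\beta$ is conditionally uniform, while $m_\beta$ and all coefficients in $X_\beta$ are already determined. Each label is removed with probability $1/q$, and so $X_\beta$ has conditional mean zero.

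By Hoeffding's lemma, applied in the order of the requests,

$$\mathbb E\exp\Big(t\sum_\beta X_\beta-\frac{t^2}2\sum_\beta m_\beta^2\Big)\le1\qquad\text{for all }t>0 .$$

The factor $\chi_j$ ensures that $m_\beta\le qub^j/(2\rho)$. If all $0$-windows are light, then $\sum_\beta m_\beta\le3Rub^j/(q\rho)$. Together these give

$$\sum_\beta m_\beta^2\le\sigma^2:=\tfrac32R\,(ub^j/\rho)^2 .$$

With $x=Rub^j/(qh)$, Markov's inequality bounds the remaining probability by $e^{-x^2/(2\sigma^2)}=e^{-R\rho^2/(3q^2h^2)}$. ∎

The number of windows over all $k$ and $j$ is $\exp(q^{O(A)})$, and so is $N$. Moreover $S\le\sqrt R$, $u\ge b$, and $R\rho^2/(3q^2h^2)\ge R^{0.9}$ for large $c$. With probability $1-o(1)$, therefore, none of the events of Lemma 12 occurs, and no $0$-window has too many probes. We condition on this. The rest of the proof is deterministic.

### D.4 Known keys require separate passes

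Assume Lemma 11 for band $k-1$. Then every $0$-window is light, and (4) never holds. Fix a window $J$ of length $T_k=\Gamma b^hT_{k-1}$. It contains $\Gamma b^{h-j}$ $j$-windows. Summing the negation of (4) over these windows and over $j$ gives

$$\sum_{e\in J}W_h(e)\le\frac{3\Gamma Rub^h}q+\frac{\Gamma Rub^h}q=\frac{Rub^h}8 .\tag{5}$$

Call a cell *exceptional* if, for some $i<j$, its $i$-block and its $j$-block are both completed during the same $i$-window in $J$.

**Exceptional cells are rare.** Completing a $j$-block takes at least $ub^j/2$ visits to it. So at most $2R$ $j$-blocks are completed in each $j$-window, and there are at most $2R\Gamma b^{h-j}$ such completions in $J$.

For each of them and each $i<j$, at most $2R$ $i$-blocks are completed in the $i$-window containing it. Each of these has at most $b^{j-1}$ cells. There are thus at most $4h^2R^2\Gamma b^{h-1}$ exceptional cells. For large $c$ we have $R\ge8h^2\Gamma/\rho$, so these cells hold at most

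$$\tfrac12R\rho b^hu=\tfrac12Ru_{k+1}\tag{6}$$

words.

**Other cells are visited once per known key.** Let $y$ be a cell that is not exceptional. Suppose that at time $t\in J$ its blocks at levels $j_1>\dots>j_a$ are known. Let $I_l$ be the $j_l$-window containing $t$, and let $t_l<t$ be the round of $I_l$ in which the $j_l$-block was completed.

Since $y$ is not exceptional, $t_l\notin I_{l+1}$. Hence $t_l$ precedes $I_{l+1}$. The intervals from the start of $I_l$ to $t_l$ are therefore disjoint, and each contains at least $u/2$ visits to $y$.

It follows that at most $q$ blocks of $y$ are known at any of the first $qu/2$ actions on $y$ in $J$. Call these actions *early*.

**Counting the marked live words.** If $y$ is live and not exceptional, each of its early actions has all $\chi_j=1$ and satisfies

$$W_h(e)\ge\omega(e)\,(1-1/q)^{q-h}\ge\frac{\omega(e)}{4\rho}.$$

By (5), the early actions on all such cells have total weight at most $\frac12R\rho b^hu=\frac12Ru_{k+1}$.

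The number of distinct words of a cell marked in $J$ is at most the weight of its early actions. Indeed, if the cell has at least $qu/2$ actions, that weight is at least $u$, the number of its words. Otherwise all its probes are early.

Adding (6), at most $Ru_{k+1}$ live words of band $k$ are marked in $J$. This completes the induction, and proves Lemma 11 and Theorem 6. ∎

## E Proof of Theorem 7

**The construction.** Put $Q=2^m$, $t=2S$ and $P=\lceil Q^2/t\rceil$. Choose distinct elements $\alpha_1,\dots,\alpha_{Q/2},\beta_1,\dots,\beta_{2t}$ of the field $\mathbb F_Q$.

The circuit first computes $z_1,\dots,z_{2t}\in\mathbb F_Q$. Each of their bits is the XOR of its own $P$ input bits of strength $1/2$, whose samples are noiseless.

There are also $Q/2$ tables. Each holds $Q$ one-bit words of strength $\xi=1/(24\sqrt Q)$, indexed by $\mathbb F_Q$. The live entry of table $y$ has index

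$$a_y=\sum_{i=1}^{2t}\frac{z_i}{\alpha_y-\beta_i}.$$

Each entry passes through a gate with control "index $=a_y$". The output is the XOR of all the gates.

Processing the tables one at a time gives $w=O(Sm)$ and $n=O(m^2Q^2)$. The $Q$ leaves of the live entries contribute $O(Q)$ each to $H$, since $\Delta_*=2\xi$. The other $O(mQ^2)$ leaves have gap at least $1/4$. Hence $H=O(mQ^2)$.

**One window.** Mark samples of table entries with probability $1/Q$. Consider $Q^2$ rounds started from a fixed state. At most $t$ of the $z_i$ receive $P$ or more samples. Given the run and the marks, the others are independent and uniform.

Every square submatrix of the Cauchy matrix $(1/(\alpha_y-\beta_i))$ is invertible. So any $t$ of the indices $a_y$ are conditionally independent and uniform.

Except with probability $e^{-Q/3}$, there are at most $2Q$ marks. In that case, the probability that $t$ distinct live entries are marked is at most

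$$\binom{2Q}{t}Q^{-t}\le\frac{2^t}{t!}.$$

**All windows.** Apply Lemma 8 to the first $\lfloor Q/(8t)\rfloor$ windows of $Q^2$ rounds. The probability that one of them marks $t$ live entries is at most

$$Q\,2^S\Big(\frac{2^t}{t!}+e^{-Q/3}\Big).$$

This tends to zero as $m\to\infty$, because $m\le S\le Q/32$.

Otherwise, at most $Q/8$ of the $Q/2$ live entries are marked in these windows. By Lemma 10, the algorithm fails on some instance within

$$\Big\lfloor\frac Q{8t}\Big\rfloor Q^2\ \ge\ \frac{Q^3}{32S}=\Omega\Big(H\,\frac{2^m}{Sm}\Big)$$

samples. ∎
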